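\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{dfn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sing}{\operatorname{Sing}}

\title{An elementary proof of the reconstruction theorem\\ for ReLU loss functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Sannai says that the square loss of a deep ReLU network, as a function of the weights, reveals the depth, the widths, and the training inputs up to scalars. Its proof uses semi-algebraic sets and the factorization of multigraded polynomials. We give a proof of about one page that uses neither. The smallest sets of weights that can change the loss are paths through the network, and counting them gives the architecture. When all weights after the first matrix are positive, the network has in effect one hidden layer, and two derivatives in one variable locate the inputs. The only cases left out are degenerate ones, in which we show that the statement can fail. The same two lemmas prove the stronger form of the theorem, where only the nonsmooth part of the loss surface is given.
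\end{abstract}

\section{Introduction}

Neural networks are often trained on records that must stay private, so it matters which by-products of training disclose those records. This paper concerns the loss function itself.

Two small models show the role of the activation. The loss $\frac12\sum_i(b_i-u\cdot a_i)^2$ of a linear model depends only on the second moments of the samples $(a_i,b_i)$, and many sample sets share these. Now put $\sigma(x)=\max(0,x)$ and take two ReLU nodes, with loss
\[
e(u,u')=\tfrac12\sum_i\bigl(b_i-\sigma(u\cdot a_i)-\sigma(u'\cdot a_i)\bigr)^2 .
\]
Then
\[
e(u,u')-e(u,0)-e(0,u')+e(0,0)=\sum_i\sigma(u\cdot a_i)\,\sigma(u'\cdot a_i).
\]
As a function of $u$, the right side bends along the hyperplane $a_i^\perp$ whenever $u'\cdot a_i>0$. No coefficient is negative, so the bends cannot cancel, and the lines $\R a_i$ are exposed.

We show that a network of any depth behaves like this example when its later weights are positive (Lemma~\ref{pos}). To choose such weights we must know the architecture, which we obtain by setting almost all weights to zero (Lemma~\ref{path}). These two facts are the whole proof of the reconstruction theorem (Theorem~\ref{main}). The resulting procedure is given in Section~\ref{alg}.

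\subsection{Related work}

Reconstruction theorem: The theorem, and the idea of reading the inputs from the nonsmooth points, are due to A.~Sannai [9]. We know of no other proof. That paper describes the nonsmooth set by ``virtual polynomials'' attached to activation patterns, grades them by layers, and classifies their irreducible factors. It takes the inputs from the linear factors and recovers the layers by induction. We use none of these steps. One further point is taken as evident in [9], namely that the hyperplane of each input does occur in the nonsmooth set. Lemma~\ref{pos} proves this.

Leakage problem: N.~Haim et al.\ [4] recover samples from trained weights. L.~Fowl et al.\ [3], Z.~Wang, J.~Lee and Q.~Lei [11], and F.~Diana et al.\ [2] recover them from gradients at weights chosen by an attacker. Two devices that we use appear there: a layer with identical rows [3], and weights that reduce a deep network to a shallow one [11]. In these attacks the architecture is known.

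Loss surfaces and identifiability: T.~Laurent and J.~von Brecht [5] divide the weight space into cells on which the loss is smooth. Reading the weights of a network from its bends in input space is a standard method [1, 8, 10]. It is also known that opposite bends can cancel, through $\sigma(x)-\sigma(-x)=x$ [1, 7]. Lemma~\ref{pos} adapts this method, with weights and inputs exchanged. The description of a ReLU network by its paths is standard as well; see [6].

\subsection{Contribution}

We keep the setting of [9]. The network has $L$ layers of widths $d_1,\dots,d_L$, counting input and output, and weight matrices $W_k\in\R^{d_{k+1}\times d_k}$. For samples $(a_i,b_i)\in\R^{d_1}\times\R^{d_L}$, $1\le i\le M$, with repetitions allowed, put
\[
F_w(a)=W_{L-1}\,\sigma(W_{L-2}\cdots\sigma(W_1a)\cdots),\qquad
E(w)=\frac12\sum_{i=1}^M\|b_i-F_w(a_i)\|^2 .
\]
The vector $w\in\R^N$ lists the entries of $W_1,\dots,W_{L-1}$ in turn, row by row. We are not told where any row or matrix ends. (Appendix~\ref{shuffle} treats weights listed in an unknown order.)

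An \emph{input line} is a line spanned by a nonzero input $a_i$. Write the nonzero inputs on such a line as $a_i=c_ia$ $(i\in I)$, where $\|a\|=1$, and put
\begin{equation}\label{ab}
\alpha=\sum_{i\in I}c_i|c_i|,\qquad \beta=\sum_{i\in I}|c_i|\,b_i .
\end{equation}
The line is \emph{balanced} if $\alpha=0$ and $\beta=0$. This requires two inputs that point in exactly opposite directions. Throughout the paper we assume:
\begin{equation}\tag{$*$}
\text{$L\ge3$, some input is nonzero, and if $d_2=1$ then no input line is balanced.}
\end{equation}

\begin{thm}\label{main}
The function $E:\R^N\to\R$ determines the number of layers $L$, the widths $d_1,\dots,d_L$, and the set of input lines. Thus it gives every nonzero input up to a nonzero scalar.
\end{thm}

This is Theorem 1.1 of [9]. For $d_2\ge2$, it allows arbitrary labels and arbitrary inputs that are not all zero. Condition $(*)$ is not stated in [9], but the theorem is false if any of its three parts is dropped. To see this, take zero labels and any orthonormal basis $p,q$ of $\R^2$.
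\begin{itemize}
\item For widths $(2,1)$ and inputs $p,q$, we have $E=\frac12\|W_1\|^2$, whatever the basis.
\item If all inputs are zero, then $E$ is constant, whatever the architecture.
\item For widths $(2,1,1)$ and inputs $\pm p,\pm q$, we have $E=\frac12W_2^2\|W_1\|^2$, whatever the basis.
\end{itemize}
Nor can one count the inputs on a line. The samples $(3a,0)$ and $(4a,0)$ together give the same loss as $(5a,0)$, and a zero input only adds a constant.

The stronger statement of [9] is Theorem~\ref{sing} below.

\section{Mathematical results}

Let $S\subset\R^N$ be the set of weights that have no neighborhood on which $E$ is $C^\infty$. It is closed. The loss surface $X$ is the graph of $E$, and its nonsmooth part is
\[
\Sing(X)=\{(w,E(w))\mid w\in S\}.
\]

\subsection{Positive weights}

The whole of $S$ is complicated, but we need it only on one open cone.

\begin{lem}\label{pos}
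Suppose that all entries of $W_2,\dots,W_{L-1}$ are positive. Then $w\in S$ if and only if some row of $W_1$ is orthogonal to some nonzero input.
\end{lem}

\subsection{Live paths}

Each index in $\{1,\dots,N\}$ names an edge of the network. The \emph{support} of $w$ is the set of indices at which $w$ is nonzero.

\begin{dfn}
A path is a set of $L-1$ edges leading from an input node to an output node. It is live if some $a_i$ has a nonzero entry at that input node.
\end{dfn}

\begin{lem}\label{path}
Among the supports of the weights $w$ with $E(w)\ne E(0)$, the minimal ones under inclusion are exactly the live paths.
\end{lem}

For example, for widths $(2,2,1)$ and the input $(1,1)$, the minimal supports are $\{1,5\}$, $\{2,5\}$, $\{3,6\}$ and $\{4,6\}$.

\subsection{Reconstruction from the nonsmooth part}

The next statement is the weak reconstruction theorem [9, Theorem 2.11]. That theorem excludes inputs that are unit vectors, which we do not need to do.

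\begin{thm}\label{sing}
Exclude the case in which the network has only one hidden node and there is only one input line. Then $\Sing(X)$ alone determines $L$, the widths, and the set of input lines.
\end{thm}

The exclusion is necessary. With label zero, widths $(3,1,1)$ with input $(1,1,0)$ and widths $(2,1,2)$ with input $(1,1)$ both give $\Sing(X)=\{w\in\R^4\mid w_1+w_2=0\}\times\{0\}$.

\subsection{An algorithm to reconstruct the network and the inputs}\label{alg}

The following procedure assumes full knowledge of $E$, and hence of $S$. We make no claim about its efficiency.
\begin{enumerate}
\item \emph{Depth.} List the minimal supports of the weights with $E(w)\neq E(0)$, each in increasing order. Their common size is $L-1$.
\item \emph{Widths.} For $2\le k\le L-1$, let $n_k$ be the number of indices that occur in the $k$-th place of a listed support. Put $n_1=N-n_2-\dots-n_{L-1}$. The number of listed supports that share all but the last index with a given one, itself included, is $d_L$. Then $d_k=n_k/d_{k+1}$ for $k=L-1,\dots,1$.
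\item \emph{Inputs.} For $u\in\R^{d_1}$, let $w(u)$ be the weight in which every row of $W_1$ is $u$ and every other entry is $1$. The input lines are the normal lines of the hyperplanes contained in $\{u\mid w(u)\in S\}$.
\end{enumerate}

\section{Proofs}

Sections~\ref{p1}--\ref{p3} are the complete proof of Theorem~\ref{main}.

\subsection{Proof of Lemma~\ref{pos}}\label{p1}

When $W_2,\dots,W_{L-1}$ are positive, every $\sigma$ after the first acts on a nonnegative vector and can be omitted. Hence
\[
F_w(x)=\sum_{j=1}^{d_2}\sigma(u_j\cdot x)\,v_j ,
\]
where the $u_j$ are the rows of $W_1$ and the $v_j$ are the columns of $W_{L-1}\cdots W_2$. The $v_j$ have positive entries. If no $u_j$ is orthogonal to a nonzero input, then $E$ is a polynomial near $w$, so $w\notin S$.

Conversely, let a row, say $u_1$, be orthogonal to an input line $\R a$, with $I,c_i,\alpha,\beta$ as in \eqref{ab}. Since $S$ is closed, it suffices to treat a dense set of such weights. We may therefore assume that
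\[
u_1\cdot a_i\ne0\ \text{ for }a_i\notin\R a,\qquad
u_j\cdot a\neq0\ \text{ for }j\ge2,\qquad
\beta\cdot v_1\neq0\ \text{ if }\beta\ne0 .
\]
Indeed, these conditions only ask $u_1\in a^\perp$, $u_j$ and $W_{L-1}$, respectively, to avoid finitely many proper subspaces.

Replace $u_1$ by $u_1+sa$ and $W_{L-1}$ by $tW_{L-1}$. Near $(s,t)=(0,1)$, the terms of $E$ with $i\notin I$ are polynomials in $(s,t)$. The other terms add up to
\[
g(s,t)=\frac12\sum_{i\in I}\bigl\|b_i-tF_w(a_i)-t\,\sigma(c_is)\,v_1\bigr\|^2 .
\]
At $s=0$, the first derivative of $\sigma(cs)$ jumps by $|c|$, and the second derivative of $\frac12\sigma(cs)^2$ jumps by $c|c|$. So $\partial_sg$ and $\partial_s^2g$ jump by
\[
t^2\gamma-t\,\beta\cdot v_1\quad\text{and}\quad t^2\|v_1\|^2\alpha,
\qquad\text{where }\gamma=\sum_{i\in I}|c_i|\,F_w(a_i)\cdot v_1 .
\]
Suppose that $w\notin S$. Then both jumps vanish for all $t$ near $1$, so $\alpha=0$, $\beta=0$ and $\gamma=0$. The line is balanced, and $(*)$ gives $d_2\ge2$. Since $\alpha=0$, the $c_i$ take both signs, so $u_2\cdot a_i>0$ for some $i\in I$. The corresponding term of $\gamma$ is positive and no term is negative. This contradicts $\gamma=0$. \qed

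\subsection{Proof of Lemma~\ref{path}}\label{p2}

If $E(w)\ne E(0)$, then $F_w(a_i)\ne0$ for some $i$. A non-input node with a nonzero value receives an edge of nonzero weight from a node with a nonzero value. Walking back from the output, we find a live path in the support of $w$.

Conversely, take a live path and an input that is nonzero at its first node. Give the first edge the sign $\pm1$ of that entry, the last edge a weight $t$, the edges between them weight $1$, and all other edges weight $0$. The loss is a quadratic polynomial in $t$ with positive leading coefficient, and it equals $E(0)$ at $t=0$. So it differs from $E(0)$ at $t=1$ or at $t=2$. Thus every live path is one of the supports in question. No path contains another, and the lemma follows. \qed

\subsection{Proof of Theorem~\ref{main}}\label{p3}

We check the three steps of Section~\ref{alg}. By Lemma~\ref{path}, Step 1 lists the live paths, which have $L-1$ edges each.

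The $k$-th index of a path belongs to $W_k$. For $k\ge2$, every entry of $W_k$ lies on a live path, because the network is fully connected. Hence $n_k=d_kd_{k+1}$ for $k\geq2$, and then for $k=1$ by subtraction. A path with its last edge removed can be completed in exactly $d_L$ ways. This proves Step 2.

By Lemma~\ref{pos},
\[
\{u\mid w(u)\in S\}=\bigcup_{a_i\ne0}a_i^\perp .
\]
A hyperplane contained in a finite union of hyperplanes is one of them. This proves Step 3. \qed

\subsection{Proof of Theorem~\ref{sing}}\label{p4}

We first apply Lemma~\ref{pos} at an arbitrary layer.

\begin{cor}\label{tail}
Let $1\le k\le L-2$, and let $W_{k+1},\dots,W_{L-1}$ have nonnegative entries. Let $x$ be the output of layer $k$ on some $a_i$ (so $x=a_i$ if $k=1$). If $x\neq0$ and a row of $W_k$ is orthogonal to $x$, then $w\in S$.
\end{cor}

\begin{proof}
For $k=1$, use Lemma~\ref{pos} and the fact that $S$ is closed. For $k\ge2$, fix $W_1,\dots,W_{k-1}$. Then $E$ restricts to the loss of the network formed by layers $k,\dots,L$, whose inputs are the outputs of layer $k$. These are nonnegative, so no line is balanced and $(*)$ holds. By the case $k=1$, the restriction is not smooth near $w$, so neither is $E$.
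\end{proof}

In particular $0\in S$. Hence $\Sing(X)$ tells us $S$, $E(0)$, and the set
\[
P=\{w\in S\mid E(w)\ne E(0)\}.
\]
Suppose that some hidden layer has width $d_{k+1}\ge2$. The weight built on a live path in Section~\ref{p2} has only one nonzero entry in $W_k$, so $W_k$ has a zero row. By Corollary~\ref{tail}, this weight lies in $P$. So the minimal supports of the weights in $P$ are again the live paths. Steps 1 and 2 can therefore be run on $P$, and Step 3 uses only $S$.

This proves the theorem among networks with a hidden layer of width at least two. Appendix~\ref{chain} completes the proof by admitting networks whose hidden layers all have width one.

\section{Conclusion}

The reconstruction theorem rests on two families of weights. Those supported on one path give the architecture, and those that are positive after the first matrix give the inputs. No global description of the loss surface is needed. The computation also shows how an input can escape the second family: the first hidden layer must have a single node, and the samples on the line of that input must balance.

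\section*{References}
{\small
\begin{enumerate}
\item[{[1]}] S. Dereich and S. Kassing. (2021) On minimal representations of shallow ReLU networks. {\it arXiv:2108.05643.}
\item[{[2]}] F. Diana, A. Nusser, C. Xu, and G. Neglia. (2025) Cutting through privacy: a hyperplane-based data reconstruction attack in federated learning. {\it arXiv:2505.10264.}
\item[{[3]}] L. Fowl, J. Geiping, W. Czaja, M. Goldblum, and T. Goldstein. (2021) Robbing the Fed: directly obtaining private data in federated learning with modified models. {\it arXiv:2110.13057.}
\item[{[4]}] N. Haim, G. Vardi, G. Yehudai, O. Shamir, and M. Irani. (2022) Reconstructing training data from trained neural networks. {\it arXiv:2206.07758.}
\item[{[5]}] T. Laurent and J. von Brecht. (2018) The multilinear structure of ReLU networks. {\it ICML 2018; arXiv:1712.10132.}
\item[{[6]}] B. Neyshabur, R. Salakhutdinov, and N. Srebro. (2015) Path-SGD: path-normalized optimization in deep neural networks. {\it Advances in Neural Information Processing Systems 28.}
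\item[{[7]}] P. Ramakrishnan. (2026) A complete symmetry classification of shallow ReLU networks. {\it arXiv:2604.14037.}
\item[{[8]}] D. Rolnick and K. Kording. (2019) Reverse-engineering deep ReLU networks. {\it arXiv:1910.00744.}
\item[{[9]}] A. Sannai. (2018) Reconstruction of training samples from loss functions. {\it arXiv:1805.07337.}
\item[{[10]}] P. Stock and R. Gribonval. (2021) An embedding of ReLU networks and an analysis of their identifiability. {\it arXiv:2107.09370.}
\item[{[11]}] Z. Wang, J. D. Lee, and Q. Lei. (2022) Reconstructing training data from model gradient, provably. {\it arXiv:2212.03714.}
\end{enumerate}}

\appendix
\section{Appendix}

Neither part of this appendix is used in the proof of Theorem~\ref{main}.

\subsection{End of the proof of Theorem~\ref{sing}}\label{chain}

Call the network a \emph{chain} if all its hidden layers have width one. Its weights are a row $u$, scalars $t_2,\dots,t_{L-2}$ and a column $v$, and
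\[
F_w(x)=\sigma(u\cdot x)\,\sigma(t_2)\cdots\sigma(t_{L-2})\,v .
\]
So $S$ lies in the union of the hyperplanes $u\cdot a_i=0$ $(a_i\ne0)$ and $t_k=0$. If $w\in P$, then all $t_k$ are positive, $v\ne0$, and $u$ is orthogonal to one nonzero input and has positive product with another. Such a $u$ exists if and only if there are at least two input lines. Conversely, take any such $u$, put all $t_k=1$, and let $v$ be any standard basis vector times $t$. By Corollary~\ref{tail} and the argument of Section~\ref{p2}, this weight is in $P$ for $t=1$ or $t=2$.

Together with Section~\ref{p4}, this shows that $P$ is empty exactly when the network is a chain and there is one input line. We now recover the architecture without being told whether the network is a chain. Step 3 then gives the input lines.

\emph{Case $P\ne\emptyset$.} By Corollary~\ref{tail}, all positive multiples of the points of $P$ constructed above and in Section~\ref{p4} lie in $S$. So $S$ contains a ray $\{\tau w\mid\tau>0\}$ on which $E$ is not constant. Since $F_{\tau w}=\tau^{L-1}F_w$, the loss on any such ray is a polynomial in $\tau$ of degree exactly $2(L-1)$. This gives $L$.

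For a chain, a minimal support in $P$ consists of a minimal support of a row $u$ as above, all the $t_k$, and any one entry of $v$. For other networks it is a live path. In both cases, the last $L-2$ indices of the minimal supports run through all routes from layer $2$ to layer $L$, and the last index can be chosen in $d_L$ ways when the others are fixed. So Step 2 gives the widths, if we number the places backward from the last, which is place $L-1$.

\emph{Case $P=\emptyset$.} The network is a chain with one input line $\R a$, and $L\ge4$ by the hypothesis of the theorem. The $L-2$ hyperplanes $u\cdot a=0$ and $t_k=0$ cover $S$. By Corollary~\ref{tail}, $S$ contains a nonempty open piece of each. Hence they form the unique smallest cover of $S$ by hyperplanes, which gives $L$. The last coordinate that occurs in their equations is $t_{L-2}$, and exactly $d_L$ coordinates follow it. Finally, $d_1=N-d_L-(L-3)$. \qed

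\subsection{Weights in an unknown order}\label{shuffle}

If the coordinates of $\R^N$ are shuffled by an unknown permutation, the order of the input nodes is necessarily lost. Hidden layers of width one cause a further loss. A block of hidden layers of widths $(1,m,1)$ multiplies its nonnegative input by a nonnegative factor that depends only on the weights of the block. Such blocks commute, so the widths $(1,1,2,1,3,1,1)$ and $(1,1,3,1,2,1,1)$ cannot be told apart. Without such layers, nothing else is lost.

\begin{prop}
Suppose that all hidden layers have width at least two, and that the weights are listed in an unknown order. Then $\Sing(X)$, and hence $E$, determines $L$, the widths, and the input lines up to one common permutation of the $d_1$ coordinates.
\end{prop}

\begin{proof}
Section~\ref{p4} gives the live paths as unordered sets, and so gives $L$. Call an edge live if it lies on a live path. All other edges belong to $W_1$.

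We claim that a live edge belongs to $W_{L-1}$ if and only if $S$ is invariant under translation of that coordinate. The loss is a polynomial of degree at most two in $W_{L-1}$, whose coefficients are functions of the remaining weights $w'$. By interpolation, $E$ is smooth near $(w',W_{L-1})$ exactly when these coefficients are smooth near $w'$. This condition does not involve $W_{L-1}$. Now take a live entry $(p,j)$ of $W_k$ with $k\le L-2$. Choose an input $a\ne0$, with nonzero $j$-th entry if $k=1$. Choose $u$ orthogonal to no nonzero input, with $u\cdot a>0$. Then $w(u)\notin S$ by Lemma~\ref{pos}, and the output $x$ of layer $k$ on $a$ has $x_j\ne0$. Changing the entry $(p,j)$ alone, we can make row $p$ of $W_k$ orthogonal to $x$. The new weight lies in $S$ by Corollary~\ref{tail}. This proves the claim.

Suppose that the edges of $W_k,\dots,W_{L-1}$ have been identified, with $k\ge2$. Since $d_k\ge2$, a remaining live edge belongs to $W_{k-1}$ exactly when some edge of $W_k$ shares no live path with it. This assigns every edge to its matrix, and Step 2 gives the widths.

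Finally, set all entries of $W_2,\dots,W_{L-1}$ to $1$. By Lemma~\ref{pos}, this slice of $S$ is a union of hyperplanes, whose normals are the nonzero inputs placed in the individual rows of $W_1$. Fix an edge of $W_2$. The edges of $W_1$ that share a live path with it are the live entries of one row. The normals supported on these entries give the input lines, with their coordinates in one common order. The remaining coordinates vanish for every input.
\end{proof}

\end{document}
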